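\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[english]{babel}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{{\bf The number of synthetic records in exact balanced joint imputation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Chauvet and Do Paco (2016) removed the imputation variance of an estimated total while giving all non-respondents but one the residual of an actual donor. They left open the extension to joint imputation. We study this extension when $p$ items are missing together and all first and second moments must be balanced exactly. A record that comes from no donor is called synthetic, and may take any real values. With $n_m>p$ non-respondents and an intercept as the only auxiliary variable, the number of synthetic records needed in the worst case is of order $\min\{(pn_m)^{1/2},p^{3/2}\}$. We also find the order for any number of auxiliary variables. The lower bound applies to every imputation method. The upper bound is attained by a random procedure that accepts arbitrary weights and respects the donor probabilities. If $p\to\infty$ and $p+2\le n_m=o(p^2)$, the worst case is asymptotic to $2(pn_m)^{1/2}-p$. Third moments cannot always be balanced, even with a fully synthetic file.
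\end{abstract}

\section{Introduction} \label{sec:intro}

\noindent Random imputation fills in a missing value with a prediction and a residual borrowed from a respondent. The use of actual donors protects the distribution of the imputed item, but drawing them adds an imputation variance to the estimators. Balanced imputation reduces this variance by constraining the draw (Chauvet et al., 2011). As a rule, the constraints cannot be met exactly with actual donors. Chauvet and Do Paco (2016) showed that for one total the obstruction is very small: it is enough to let a single non-respondent receive an average of observed residuals. We call a record synthetic when, as here, it comes from no donor. \\

\noindent Users of a survey file also compute variances, correlations and regression coefficients. Shao and Wang (2002) introduced a joint imputation method for this purpose, and Chauvet and Haziza (2012) gave a balanced version of it. Chauvet and Do Paco close their paper with the problem of making such a method exact. Their device does not carry over, since averaging residuals shrinks the second moments. \\

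\noindent Two approaches are available. The first relies on the cube method of Deville and Till\'e (2004); see also Hasler and Till\'e (2016) and Gelein and Chauvet (2018). Its flight phase may leave one unit undecided for each constraint, hence about $p^2/2$ units for $p$ items, and the balance becomes approximate when these units receive donors. The second approach obtains exact moments by adjusting or generating all the values (Chen et al., 2000; Burridge, 2003). We are not aware of earlier work on the smallest number of synthetic records compatible with exact second moments. \\

\noindent We determine this number in the worst case, up to an absolute constant. Suppose that $p$ items are missing together for $n_m$ units, that there are $K$ auxiliary variables including an intercept, and that $n_m\ge K+p$. The moments to be balanced include the cross-products with the auxiliary variables, and synthetic values are unrestricted. Then the worst-case number of synthetic records is of order
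\begin{equation} \label{order}
\min\left\{\sqrt{(K+p)\,n_m},\ (K+p)\sqrt{p}\right\}.
\end{equation}
For $K=1$ and a large sample, the single synthetic record of Chauvet and Do Paco thus becomes a number of order $p^{3/2}$. This is larger than the order $p$ suggested by counting equations and unknowns, and smaller than the order $p^2$ left by the cube method. For $K=1$, $p\to\infty$ and $p+2\le n_m=o(p^2)$, we also find the leading constant, by solving the problem for hot-deck imputation of Gaussian data. \\

\noindent The upper bounds rest on a rule that discards a few independently drawn donors, so that the second-moment matrix of the others falls below its target. This rule is a barrier argument in the manner of Batson et al. (2012). It is closest to the randomized versions of Lee and Sun (2015) and Cohen et al. (2016), in which the selected vectors are reweighted. Lau and Zhou (2020) round a fractional set of fixed vectors so as to exceed a target matrix, with a loss of a similar square-root form. For a fixed set of equally weighted vectors, the bound that we need is due to Ravichandran (2016). Our rule allows a different donor distribution for each recipient, uses no reweighting, and has an asymptotically optimal constant. \\

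\noindent Section \ref{sec:frame} sets out the framework. The imputation procedure and the upper bounds are given in Section \ref{sec:proc}, and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:conc} discusses what remains open. All proofs are in the Appendix.

\section{Joint imputation framework} \label{sec:frame}

\subsection{Notation}

\noindent A sample $S$ of size $n$, with weights $d_k>0$, is split into a set $S_r$ of $n_r$ respondents and a set $S_m$ of $n_m$ non-respondents. The vector $y_k\in\mathbb{R}^p$ is observed on $S_r$ and is entirely missing on $S_m$. A vector $z_k\in\mathbb{R}^K$ is known on $S$, and some fixed linear combination of its components equals $1$. Under joint random regression imputation, unit $k\in S_m$ receives with probability $\psi_{kl}$ the value
\begin{equation} \label{cand}
y_{kl}=\hat B^{\top}z_k+v_k^{1/2}e_l, \qquad e_l=v_l^{-1/2}(y_l-\hat B^{\top}z_l), \qquad l\in S_r.
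\end{equation}
Here $\hat B$ is a weighted least squares estimator, the $v_k>0$ are known, and $\psi_{kl}$ is proportional to an imputation weight $\omega_l$. For $p=1$ this is the mechanism of Chauvet and Do Paco (2016), whose regularization of $\hat B$ would change nothing below. Section \ref{sec:proc} is valid for arbitrary vectors $y_{kl}$ and arbitrary probabilities with $\sum_l\psi_{kl}=1$. The examples of Section \ref{sec:lower} all have the form (\ref{cand}), with equal weights. \\

\noindent We write $E_I$ for the expectation over the imputation, given the data, and $M\preceq M'$ if $M'-M$ is positive semidefinite. The Euclidean norm is $\|\cdot\|$, and $\|M\|_*$ is the sum of the singular values of $M$. We put
\begin{equation}
D=K+p,\qquad q=Kp+p(p+1)/2,\qquad m=\min(n_m,q).
\end{equation}
We assume throughout that $n_m\ge D$, which implies $m\ge D$.

\subsection{Exact balance and synthetic records}

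\noindent An imputed file $(y_k^*)_{k\in S_m}$, with $y_k^*\in\mathbb{R}^p$, is \emph{exactly balanced} if it satisfies the $q$ equations
\begin{equation} \label{bal}
\begin{split}
\sum_{k\in S_m}d_kz_ky_k^{*\top}&=\sum_{k\in S_m}d_k\sum_{l\in S_r}\psi_{kl}z_ky_{kl}^{\top},\\
\sum_{k\in S_m}d_ky_k^*y_k^{*\top}&=\sum_{k\in S_m}d_k\sum_{l\in S_r}\psi_{kl}y_{kl}y_{kl}^{\top}.
\end{split}
\end{equation}
The right-hand sides are the expectations under random imputation. The first line contains the balancing equation of Chauvet and Do Paco for each total. If (\ref{bal}) always holds, the estimated totals, variances, correlations and design-weighted regression coefficients have no imputation variance. \\

\noindent The record $y_k^*$ is \emph{synthetic} if it differs from $y_{kl}$ for every $l\in S_r$. For a given data set, $s_{\min}$ denotes the smallest number of synthetic records in an exactly balanced file. We write $s_{\rm worst}(n_m,K,p)$ for the largest value of $s_{\min}$ over all data sets with these dimensions, the number of respondents being free. \\

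\noindent A useful procedure should also respect the donor probabilities. The procedures below return a file, a set $A\subset S_m$, and for each $k\notin A$ a donor $l(k)$ with $y_k^*=y_{k\,l(k)}$. There are then at most $|A|$ synthetic records. We call the procedure \emph{faithful} if
\begin{equation} \label{faith}
Pr\{k\notin A,\ l(k)=l\}\le\psi_{kl}\qquad\textrm{for all } k\in S_m,\ l\in S_r.
\end{equation}
Equivalently, the file may be obtained by giving each unit a donor with exactly the probabilities $\psi_{kl}$, and then overwriting the records in $A$. The method of Chauvet and Do Paco is faithful with $|A|\le1$.

\section{Exact balanced joint imputation} \label{sec:proc}

\subsection{Motivation}

\noindent Define the $D$-vectors $u_{kl}=d_k^{1/2}(z_k^{\top},y_{kl}^{\top})^{\top}$ and the matrix $T=\sum_{k,l}\psi_{kl}u_{kl}u_{kl}^{\top}$. Equations (\ref{bal}) say that the weighted second-moment matrix of the pairs $(z_k,y_k^*)$ equals $T$. Whatever its values, a synthetic record adds a positive semidefinite term to this matrix. The actual donors must therefore not exceed $T$ in any direction. This is almost the only condition.

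\begin{prop} \label{prop:crit}
Let $A\subset S_m$, and let a donor $l(k)$ be given for each $k\in S_m\setminus A$. If the records in $A$ can be chosen so that the file is exactly balanced, then
\begin{equation} \label{psd}
\sum_{k\in S_m\setminus A}u_{k\,l(k)}u_{k\,l(k)}^{\top}\preceq T.
\end{equation}
The converse is true if $|A|\ge D$.
\end{prop}

\subsection{The proposed procedure} \label{ssec:alg}

\noindent There are four steps.
\begin{enumerate}
\item Run the flight phase of Appendix \ref{app:flight}. It returns an array $\tilde\psi$ whose rows are probability vectors, with
\begin{equation} \label{flight}
E_I(\tilde\psi_{kl})=\psi_{kl},\qquad \sum_{k,l}\tilde\psi_{kl}u_{kl}u_{kl}^{\top}=T,
\end{equation}
and a set $S_0$ of $m$ non-respondents. Each row outside $S_0$ puts all its mass on one respondent, who becomes the donor.
\item Label the units of $S_0$ as $1,\ldots,m$. Put $M_k=\sum_l\tilde\psi_{kl}u_{kl}u_{kl}^{\top}$, $\alpha=(D/m)^{1/2}$ and $R_0=\alpha\sum_{k=1}^mM_k$. For $k=1,\ldots,m$, draw $l(k)$ independently from row $k$ of $\tilde\psi$, and put $u_k=u_{k\,l(k)}$ and $Q_k=R_{k-1}+(1-\alpha)M_k$. Keep this donor ($\xi_k=1$) with probability
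\begin{equation} \label{keep}
(1-\alpha)\max\{0,\ 1-u_k^{\top}Q_k^{-1}u_k\},
\end{equation}
and discard it ($\xi_k=0$) otherwise. Put $R_k=Q_k-\xi_ku_ku_k^{\top}$. If $R_0$ is singular, inverses are taken on its range.
\item Let $A$ be the set of units whose donor was discarded. If $|A|<D$, add units of $S_0$ until $|A|=D$.
\item Compute the records in $A$ as in the proof of Proposition \ref{prop:crit}.
\end{enumerate}
The number of arithmetic operations and square roots is polynomial in $n$, $K$ and $p$.

\subsection{An illustration}

\noindent We illustrate Step 4 with $p=2$ and $z_k=v_k=d_k=\omega_k=1$. Four respondents have the values $(\pm1,\pm1)$, and there are six non-respondents. Then $T=6I_3$: each item must have total $0$ and sum of squares $6$, and the cross-products must add to $0$. No file of actual donors achieves this, since each donor would have to be used $3/2$ times. Suppose that the donors $(1,1)$, $(1,-1)$ and $(-1,1)$ are kept once each. Condition (\ref{psd}) holds. The three other records must have totals $-1$, sums of squares $3$ and a sum of cross-products equal to $1$. To three decimals, one solution is
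\[
(0.901,\,-0.513),\qquad(-0.513,\,0.901),\qquad(-1.387,\,-1.387).
\]

\subsection{Properties}

\noindent For $t\in\mathbb{R}^p$, the imputed joint distribution function is
\[
\hat F_I(t)=\hat N^{-1}\Big\{\sum_{k\in S_r}d_k1(y_k\le t)+\sum_{k\in S_m}d_k1(y_k^*\le t)\Big\},\qquad\hat N=\sum_{k\in S}d_k,
\]
with componentwise inequalities. Let $\bar F(t)$ be its expectation under ordinary random imputation, and let $d_{\max}=\max_{k\in S}d_k$.

\begin{prop} \label{prop:alg}
For any data set with $n_m\ge D$, the procedure of Section \ref{ssec:alg} is faithful and always returns an exactly balanced file. It satisfies
\begin{equation} \label{mean:A}
E_I|A|\le2\sqrt{Dm}-D+\tfrac12\sqrt D,
\end{equation}
and, for every $t\in\mathbb{R}^p$,
\begin{equation} \label{df}
|E_I\hat F_I(t)-\bar F(t)|\le\frac{d_{\max}}{\hat N}E_I|A|,\qquad
E_I\big[\{\hat F_I(t)-\bar F(t)\}^2\big]\le4qn_m\frac{d_{\max}^2}{\hat N^2}.
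\end{equation}
\end{prop}

\noindent If the weights have bounded ratios, as under Assumption (H1) of Chauvet and Do Paco, the last bound is $O(q/n)$. The number of synthetic records can also be bounded for every outcome, although we do not claim an efficient algorithm in this case.

\begin{prop} \label{prop:sure}
For any data set with $n_m\ge D$, there is a faithful procedure that always returns an exactly balanced file with
\begin{equation} \label{sure:A}
|A|\le\max\left\{D,\ 2\sqrt{(D+1)m}-D-1\right\}.
\end{equation}
\end{prop}

\noindent For $K=1$ and $n_m\ge q$, this bound is asymptotic to $\sqrt2\,p^{3/2}$. Table \ref{tab} gives some values.

\begin{table}[h]
\centering
\caption{Upper bounds on the number of units without a donor, for $K=1$ and $n_m\ge q$}
\label{tab}
\begin{tabular}{|l||c|c|c|c|c|}
\hline
Number of items $p$ & 2 & 10 & 20 & 50 & 100\\ \hline
After the flight phase, $q$ & 5 & 65 & 230 & 1325 & 5150\\
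Proposition \ref{prop:sure} & 4 & 43 & 120 & 472 & 1347\\ \hline
\end{tabular}
\end{table}

\section{Lower bounds} \label{sec:lower}

\noindent The lower bounds below concern files. They apply to every imputation method, faithful or not, and to any choice of synthetic values.

\subsection{The worst-case order}

\begin{prop} \label{prop:low}
For all $K\ge1$, $p\ge1$ and $n_m\ge D$, there is a data set with equal weights and $v_k=1$ for which $s_{\min}\ge\sqrt{Dm}/168$. Consequently,
\begin{equation} \label{two:sided}
\tfrac1{168}\sqrt{Dm}\ \le\ s_{\rm worst}(n_m,K,p)\ \le\ 3\sqrt{Dm}.
\end{equation}
\end{prop}

\noindent Since $Dp/2\le q\le Dp$, this is the order announced in (\ref{order}). When $p\ge\max(K,2)$, the items in the example are the dummy variables of two categorical questions. When $K>p$, there is one categorical question and $z_k$ indicates a domain.

\subsection{The leading constant}

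\noindent By \emph{equal-weight hot-deck imputation} we mean the case where $K=1$, $z_k=v_k=1$, and the $d_k$ and the $\omega_k$ are constant. Then $y_{kl}=y_l$ and $\psi_{kl}=1/n_r$. Put $\rho=n_m/n_r$, $\bar p=p+2$ and
\begin{equation} \label{sstar}
s^*=2\sqrt{\bar p\,(n_r-\bar p)\,\rho(1-\rho)}-(1-2\rho)\,\bar p.
\end{equation}

\begin{prop} \label{prop:hot}
Consider equal-weight hot-deck imputation with $p+2\le n_m<n_r$.
\begin{itemize}
\item[(a)] For any data set, there is a faithful procedure that always returns an exactly balanced file with $|A|\le s^*$.
\item[(b)] Let the $y_l$, $l\in S_r$, be independent with a common non-singular Gaussian distribution. If $p\to\infty$, $n_r=o(p^2)$ and $\rho\to\rho_0\in(0,1)$, then $s_{\min}/s^*\to1$ in probability.
\end{itemize}
\end{prop}

\noindent Under these conditions, Gaussian data are asymptotically as hard as any data. The expression (\ref{sstar}) corresponds to the upper edge of the law of Wachter (1980), which describes a set of distinct donors chosen without looking at the data. Part (b) says that searching through all assignments, including those that use a donor many times, gains nothing to first order. Letting $\rho_0$ decrease to $0$ shows that the constant in Proposition \ref{prop:sure} cannot be improved.

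\begin{prop} \label{prop:const}
If $p\to\infty$ and $p+2\le n_m=o(p^2)$, then
\[
s_{\rm worst}(n_m,1,p)=\{1+o(1)\}\left(2\sqrt{pn_m}-p\right).
\]
\end{prop}

\noindent For example, with $n_m=4p$ and $p$ large, about three quarters of the imputed records may have to be synthetic.

\subsection{Third moments and range restrictions}

\noindent The method of Chauvet and Do Paco keeps every residual within the observed range. The following elementary example shows that this property cannot be retained for second moments, and that no general result is possible for third moments.

\begin{prop} \label{prop:third}
Consider equal-weight hot-deck imputation with $p=1$ and $2\le n_m<n_r$. Suppose that one respondent has the value $1$ and the others have the value $0$. Then every exactly balanced file has a value outside $[0,1]$. No exactly balanced file also satisfies $\sum_{k\in S_m}y_k^{*3}=\rho\sum_{l\in S_r}y_l^3$.
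\end{prop}

\section{Final remarks} \label{sec:conc}

\noindent Exact balanced imputation extends from a total to all second moments whenever $n_m\ge K+p$, and (\ref{order}) is its worst-case cost in synthetic records. We assumed a single pattern of non-response. Several patterns can be treated one at a time by adding the observed items to $z_k$, provided that each pattern contains at least $D$ units. We make no claim of optimality in that setting. \\

\noindent The constant $1/168$ has not been optimized, and Proposition \ref{prop:low} is informative only in high dimension. We do not know the best constant when $n_m$ is of order $p^2$ or larger. When $n_m$ is much larger than $p^2$, our examples are categorical, and data from a continuous distribution may well need fewer synthetic records.

\section*{References}

\begin{description}
\item Batson, J., Spielman, D. A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. {\em SIAM Journal on Computing}, {\bf 41}, 1704-1721.
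\item Boucheron, S., Lugosi, G., and Massart, P. (2013). Concentration inequalities. {\em Oxford University Press}.
\item Burridge, J. (2003). Information preserving statistical obfuscation. {\em Statistics and Computing}, {\bf 13}, 321-327.
\item Chauvet, G. (2014). A note on the consistency of the Narain-Horvitz-Thompson estimator. {\em arXiv:1412.2887}.
\item Chauvet, G., Deville, J. C., and Haziza, D. (2011). On balanced random imputation in surveys. {\em Biometrika}, {\bf 98}, 459-471.
\item Chauvet, G., and Do Paco, W. (2016). Exact balanced random imputation for sample survey data. {\em arXiv:1608.04867}.
\item Chauvet, G., and Haziza, D. (2012). Fully efficient estimation of coefficients of correlation in the presence of imputed survey data. {\em Canadian Journal of Statistics}, {\bf 40}, 124-149.
\item Chauvet, G., and Till\'e, Y. (2006). A fast algorithm for balanced sampling. {\em Computational Statistics}, {\bf 21}, 53-62.
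\item Chen, J., Rao, J. N. K., and Sitter, R. R. (2000). Efficient random imputation for missing data in complex surveys. {\em Statistica Sinica}, {\bf 10}, 1153-1169.
\item Cohen, M. B., Musco, C., and Pachocki, J. (2016). Online row sampling. {\em arXiv:1604.05448}.
\item Davidson, K. R., and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. {\em Handbook of the Geometry of Banach Spaces}, {\bf 1}, 317-366.
\item Deville, J. C., and Till\'e, Y. (2004). Efficient balanced sampling: the cube method. {\em Biometrika}, {\bf 91}, 893-912.
\item Gelein, B., and Chauvet, G. (2018). Preserving the distribution function in surveys in case of imputation for zero inflated data. {\em arXiv:1809.08872}.
\item Guionnet, A., and Zeitouni, O. (2000). Concentration of the spectral measure for large matrices. {\em Electronic Communications in Probability}, {\bf 5}, 119-136.
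\item Hasler, C., and Till\'e, Y. (2016). Balanced $k$-nearest neighbour imputation. {\em Statistics}, {\bf 50}, 1310-1331.
\item Lau, L. C., and Zhou, H. (2020). A spectral approach to network design. {\em arXiv:2003.07810}.
\item Lee, Y. T., and Sun, H. (2015). Constructing linear-sized spectral sparsification in almost-linear time. {\em Proceedings of FOCS 2015}, 250-269.
\item Marchenko, V. A., and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. {\em Mathematics of the USSR-Sbornik}, {\bf 1}, 457-483.
\item Nica, A., and Speicher, R. (2006). Lectures on the combinatorics of free probability. {\em Cambridge University Press}.
\item Pisier, G. (1989). The volume of convex bodies and Banach space geometry. {\em Cambridge University Press}.
\item Ravichandran, M. (2016). Principal submatrices, restricted invertibility and a quantitative Gauss-Lucas theorem. {\em arXiv:1609.04187}.
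\item Shao, J., and Wang, H. (2002). Sample correlation coefficients based on survey data under regression imputation. {\em Journal of the American Statistical Association}, {\bf 97}, 544-552.
\item Wachter, K. W. (1980). The limiting empirical measure of multiple discriminant ratios. {\em Annals of Statistics}, {\bf 8}, 937-957.
\item Wilkins, J. E. (1944). A note on skewness and kurtosis. {\em Annals of Mathematical Statistics}, {\bf 15}, 333-335.
\end{description}

\appendix

\section{The flight phase} \label{app:flight}

\noindent We use the fast flight phase of Chauvet and Till\'e (2006), applied row by row. Let $x_{kl}\in\mathbb{R}^q$ list the entries of $d_kz_ky_{kl}^{\top}$ and of the upper triangle of $d_ky_{kl}y_{kl}^{\top}$. Start from $\tilde\psi=\psi$, and call a row pending if it has at least two positive entries. While more than $q$ rows are pending, proceed as follows. \\

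\noindent Choose $q+1$ pending rows, and two positive cells $(k,l_k)$ and $(k,l_k')$ in each. Find numbers $a_k$, not all zero, with $\sum_ka_k(x_{kl_k}-x_{kl_k'})=0$. Let the array $w$ be equal to $a_k$ at $(k,l_k)$, to $-a_k$ at $(k,l_k')$, and to $0$ elsewhere. Let $\lambda_1,\lambda_2>0$ be the largest numbers for which $\tilde\psi+\lambda_1w$ and $\tilde\psi-\lambda_2w$ are non-negative. Move to the first array with probability $\lambda_2/(\lambda_1+\lambda_2)$, and to the second otherwise. \\

\noindent The array is a martingale. Its row sums and $\sum_{k,l}\tilde\psi_{kl}x_{kl}$ do not change, which gives (\ref{flight}). Each step sets a new cell to zero permanently, so there are at most $n_mn_r$ steps. At the end, at most $m$ rows are pending, and $S_0$ is any set of $m$ rows that contains them.

\section{Proof of Proposition \ref{prop:crit}}

\noindent Let $R$ be the difference between the right and left sides of (\ref{psd}), and let $u_k^*=d_k^{1/2}(z_k^{\top},y_k^{*\top})^{\top}$. The upper left $K\times K$ block of $R$ is $\sum_{k\in A}d_kz_kz_k^{\top}$. Hence (\ref{bal}) is equivalent to $\sum_{k\in A}u_k^*u_k^{*\top}=R$, which implies $R\succeq0$. \\

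\noindent Conversely, let $R\succeq0$ and $|A|\ge D$. Write $R=F^{\top}F$, where $F=(F_1,F_2)$ has $|A|$ rows and $F_1$ has $K$ columns. Let $Z$ be the matrix with rows $d_k^{1/2}z_k^{\top}$, $k\in A$. The matrices $F_1$ and $Z$ have the same size and $F_1^{\top}F_1=Z^{\top}Z$, so $OF_1=Z$ for some orthogonal matrix $O$. Define the $y_k^*$ by taking $d_k^{1/2}y_k^{*\top}$, $k\in A$, to be the rows of $OF_2$. Then $\sum_{k\in A}u_k^*u_k^{*\top}=(OF)^{\top}(OF)=R$.

\section{Proof of Proposition \ref{prop:alg}}

\begin{lem} \label{lem:thin}
Let $u_1,\ldots,u_m$ be independent random vectors in $\mathbb{R}^D$, $m\ge D$, with finite second-moment matrices $M_k$. The rule of Step 2 gives indicators $\xi_k$ such that
\[
\sum_{k=1}^m\xi_ku_ku_k^{\top}\preceq\sum_{k=1}^mM_k\ \textrm{ almost surely},\qquad
E\sum_{k=1}^m(1-\xi_k)\le2\sqrt{Dm}-D.
\]
\end{lem}

\begin{proof}
Put $M=\sum_kM_k$. All the $u_k$ lie almost surely in the range of $M$, and we work in this space, whose dimension is at most $D$. Put $h_k=u_k^{\top}Q_k^{-1}u_k$. Since $\xi_k=1$ requires $h_k<1$, all the $Q_k$ and $R_k$ are positive definite by induction. As $R_m=M-\sum_k\xi_ku_ku_k^{\top}$, the first claim follows.

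Let $E_k$ be the expectation given the first $k-1$ steps, and write $Q=Q_k$ and $R=R_{k-1}$. If $\xi_k=1$, the Sherman-Morrison formula gives
\[
R_k^{-1}=Q^{-1}+\frac{Q^{-1}u_ku_k^{\top}Q^{-1}}{1-h_k},
\]
and otherwise $R_k^{-1}=Q^{-1}$. The probability (\ref{keep}) cancels the denominator, so that
\[
E_k(R_k^{-1})\preceq Q^{-1}+(1-\alpha)Q^{-1}M_kQ^{-1}=2Q^{-1}-Q^{-1}RQ^{-1}\preceq R^{-1}.
\]
The last step holds because the difference is $(R^{-1}-Q^{-1})R(R^{-1}-Q^{-1})$. Hence $E(Q_k^{-1})\preceq E(R_{k-1}^{-1})\preceq(\alpha M)^{-1}$. Since $u_k$ is independent of $Q_k$,
\[
\sum_kE(h_k)=\sum_k\tr\{M_kE(Q_k^{-1})\}\le\alpha^{-1}\tr(MM^{-1})\le D/\alpha.
\]
The vector $u_k$ is discarded with probability at most $\alpha+(1-\alpha)E(h_k)$. The expected number discarded is thus at most $\alpha m+(1-\alpha)D/\alpha=2\sqrt{Dm}-D$.
\end{proof}

\noindent Apply Lemma \ref{lem:thin} conditionally on Step 1. Together with (\ref{flight}) it gives (\ref{psd}), which remains true when $A$ is enlarged. The file is exactly balanced by Proposition \ref{prop:crit}. The left side of (\ref{faith}) is at most $E_I(\tilde\psi_{kl})=\psi_{kl}$. \\

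\noindent Let $X$ be the number of donors discarded in Step 2, so that $|A|=X+(D-X)_+$. Given the past, each donor is discarded with probability at least $\alpha\ge D/m$. Hence $X$ is stochastically larger than a binomial variable $X_0$ with parameters $m$ and $D/m$, and
\[
E(D-X)_+\le E(D-X_0)_+=\tfrac12E|X_0-D|\le\tfrac12\sqrt D.
\]
This proves (\ref{mean:A}). \\

\noindent Put $f(y)=1(y\le t)$. Then $E_If(y_k^*)-\sum_l\psi_{kl}f(y_{kl})$ equals
\[
E_I\{f(y_k^*)1(k\in A)\}-\sum_l\big[\psi_{kl}-Pr\{k\notin A,\ l(k)=l\}\big]f(y_{kl}).
\]
By (\ref{faith}), both terms lie between $0$ and $Pr(k\in A)$. Summing over $k$ gives the first bound in (\ref{df}). For the second, we use the martingale argument of Chauvet (2014). During the flight phase, each $f_k=\sum_l\tilde\psi_{kl}f(y_{kl})$ is a martingale with values in $[0,1]$, and at most $q+1$ of them move at each step. By orthogonality of the increments and the Cauchy-Schwarz inequality, the final values satisfy
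\[
V_I\Big(\sum_kd_kf_k\Big)\le(q+1)\sum_kd_k^2V_I(f_k)\le(q+1)n_md_{\max}^2/4,
\]
where $V_I$ is the imputation variance. Moreover, $f(y_k^*)=f_k$ outside $S_0$. The root mean square of $\hat N\{\hat F_I(t)-\bar F(t)\}$ is therefore at most $d_{\max}\{\frac12\sqrt{(q+1)n_m}+m\}\le2d_{\max}\sqrt{qn_m}$.

\section{Proof of Proposition \ref{prop:sure}}

\begin{lem} \label{lem:sep}
Let $\mathcal X$ be a finite set of vectors and let $\psi$ be a vector of the same length. Suppose that for every $c\ge0$ some $x\in\mathcal X$ satisfies $c^{\top}x\le c^{\top}\psi$. Then some random element of $\mathcal X$ has expectation at most $\psi$ in every component.
\end{lem}

\begin{proof}
Otherwise, $\psi$ is strictly separated from the closed convex set obtained by adding the non-negative orthant to the convex hull of $\mathcal X$. This gives $c\ge0$ with $c^{\top}x>c^{\top}\psi$ for all $x\in\mathcal X$.
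\end{proof}

\noindent Run Step 1 and condition on its outcome. If $m=D$, take $A=S_0$ and apply Proposition \ref{prop:crit}. Now let $m\ge D+1$. Let $\mathcal X$ be the set of arrays $x\in\{0,1\}^{S_0\times S_r}$ with at most one $1$ in each row, with at most $2\sqrt{(D+1)m}-D-1$ zero rows, and with
\[
\sum_{k\in S_0}\sum_lx_{kl}u_{kl}u_{kl}^{\top}\preceq\sum_{k\in S_0}M_k.
\]
Given an array $c\ge0$, append the component $c_{kl}^{1/2}$ to $u_{kl}$, and apply Lemma \ref{lem:thin} in dimension $D+1$. Some outcome of positive probability discards no more vectors than the average. Let $x$ indicate the donors that it keeps. The upper left $D\times D$ block of the matrix inequality shows that $x\in\mathcal X$, and the last diagonal entry shows that $\sum c_{kl}x_{kl}\le\sum c_{kl}\tilde\psi_{kl}$. By Lemma \ref{lem:sep}, there is a random $x\in\mathcal X$ with $E(x_{kl})\le\tilde\psi_{kl}$ for all $k,l$. Use it in place of Step 2, and apply Steps 3 and 4. By (\ref{flight}) and Proposition \ref{prop:crit}, this procedure has the stated properties.

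\section{Proof of Proposition \ref{prop:low}}

\begin{lem} \label{lem:vol}
For every integer $\tau\ge1$, there is a $\tau\times\tau$ matrix $\Theta_0$ with rational entries in $[0,1]$ such that $\|\Theta_0-N\|_*>\tau^{3/2}/12$ for every integer matrix $N$.
\end{lem}

\begin{proof}
Let $\mathcal C=\{X:\|X\|_*\le\tau^{3/2}/12\}$, and let $\mathcal B$ be the unit ball of the Frobenius norm $\|\cdot\|_F$. Let $G$ have independent standard Gaussian entries. Urysohn's inequality (Pisier, 1989, Chapter 1) states that
\[
\left\{\frac{\mathrm{vol}(\mathcal C)}{\mathrm{vol}(\mathcal B)}\right\}^{1/\tau^2}\le\frac{E\sup_{X\in\mathcal C}\tr(G^{\top}X)}{E\|G\|_F}.
\]
The expected spectral norm of $G$ is at most $2\sqrt\tau$ (Davidson and Szarek, 2001), so the numerator on the right is at most $\tau^2/6$. Also, $E\|G\|_F\ge\tau/\sqrt2$ and $\mathrm{vol}(\mathcal B)^{1/\tau^2}\le\sqrt{2\pi e}/\tau$. Hence $\mathrm{vol}(\mathcal C)^{1/\tau^2}\le\sqrt{\pi e}/3<1$, and the integer translates of $\mathcal C$ do not cover the space. The uncovered set is open and periodic, so it contains a rational point of the unit cube.
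\end{proof}

\noindent In the examples, $z_k$ is the vector of indicators of $K$ domains, and the respondents of every domain have the same list of $y$-values. The fitted value is then the same in all domains, so $y_{kl}=y_l$. Because $1$ is a linear function of $z_k$, an exactly balanced file satisfies
\begin{equation} \label{poly}
\sum_{k\in S_m}f(z_k,y_k^*)=\sum_{k\in S_m}\frac1{n_r}\sum_{l\in S_r}f(z_k,y_l)
\end{equation}
for every polynomial $f$ of degree at most $2$. Fix such a file. Let $A$ be its set of synthetic records and $s=|A|$. We write $\delta_i$ for the standard basis vectors and $\mathbf 1$ for a vector of ones. \\

\noindent \emph{Case 1: $p\ge\max(K,2)$.} Put $\tau=\min(\lfloor p/2\rfloor,\lfloor2n_m/p\rfloor)$ and $b=\lfloor p/(2\tau)\rfloor$. Then
\[
\tau\ge\min(p/3,n_m/p),\qquad p/4\le b\tau\le p/2,\qquad b\tau^2\le n_m.
\]
Let $\Theta$ be block diagonal with $b$ copies of $\Theta_0$. Its entries add up to at most $n_m$. Denote by $y'$ the first $b\tau$ components of $y$ and by $y''$ the next $b\tau$. Let a proportion $\Theta_{ij}/n_m$ of the respondents have $y'=\delta_i$, $y''=\delta_j$ and all other components zero, and let the remaining respondents have $y=0$. This is possible for a suitable $n_r$, as the proportions are rational. The non-respondents are placed in the domains arbitrarily. \\

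\noindent The polynomial $\|y'\|^2+(1-\mathbf 1^{\top}y')^2$ equals $1$ for every respondent. By (\ref{poly}), its sum over the synthetic records is $s$. Thus $\sum_{k\in A}\|(y_k^*)'\|^2\le s$, and likewise $\sum_{k\in A}\|(y_k^*)''\|^2\le s$. Applying (\ref{poly}) to the entries of $y'y''^{\top}$ gives
\[
\sum_{k\in A}(y_k^*)'(y_k^*)''^{\top}=\Theta-N,
\]
where the integer matrix $N$ counts the non-synthetic records in each cell. By the triangle and Cauchy-Schwarz inequalities, $\|\Theta-N\|_*\le s$. The norm $\|\cdot\|_*$ of a matrix is at least the sum of the norms of its diagonal blocks. Lemma \ref{lem:vol} therefore gives
\[
s\ge\frac{b\tau^{3/2}}{12}\ge\frac{p\sqrt\tau}{48}\ge\frac{\min(p^{3/2},\sqrt{pn_m})}{84}\ge\frac{\sqrt{Dm}}{168},
\]
where the last step uses $D\le2p$ and $q\le2p^2$. \\

\noindent \emph{Case 2: $K>p$.} Put $\tau=2\min(\lfloor(p+1)/2\rfloor,\lfloor n_m/K\rfloor)$, so that $2\le\tau\le p+1$ and $\tau\ge\min(p,n_m/K)$. Split the respondents equally among the $\tau$ values $\delta_1,\ldots,\delta_{\tau-1},0$. Let $w$ be an affine map that sends these values to the standard basis of $\mathbb{R}^{\tau}$. Place $\tau/2$ non-respondents in each of the first $K-1$ domains, and the others in the last one. \\

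\noindent By (\ref{poly}), the sum of $w(y_k^*)$ over each of the first $K-1$ domains is $\mathbf 1/2$. The non-synthetic records contribute an integer vector, so the synthetic ones contribute a vector of norm at least $\sqrt\tau/2$. Applying (\ref{poly}) to $\|w\|^2$ gives $\sum_{k\in A}\|w(y_k^*)\|^2=s$. By the Cauchy-Schwarz inequality,
\[
s\ge\sum_{k\in A}\|w(y_k^*)\|\ge\frac{(K-1)\sqrt\tau}{2}\ge\frac{\min(K\sqrt p,\sqrt{Kn_m})}{4}\ge\frac{\sqrt{Dm}}{8},
\]
since $D\le2K$ and $q\le2Kp$. \\

\noindent \emph{Case 3: $K=p=1$.} Here $\sqrt{Dm}=2$. In the example of Proposition \ref{prop:third}, the imputed values must add up to the non-integer $\rho$, so $s\ge1$. \\

\noindent The upper bound in (\ref{two:sided}) follows from Proposition \ref{prop:sure}, since $2\le D\le m$.

\section{Proof of Proposition \ref{prop:hot}}

\noindent In this section we take $d_k=1$ and write $n$ for $n_r$. Since $\bar p\le\rho n$,
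\begin{equation} \label{sstar:low}
s^*-\bar p=2\sqrt{\bar p(1-\rho)}\left\{\sqrt{\rho(n-\bar p)}-\sqrt{\bar p(1-\rho)}\right\}\ge0.
\end{equation}

\subsection{Part (a)}

\noindent Up to rounding, the next lemma follows from Theorem 1.7 of Ravichandran (2016), which is proved with interlacing polynomials. We give a short proof along the lines of Lemma \ref{lem:thin}.

\begin{lem} \label{lem:rav}
For any $u_1,\ldots,u_n\in\mathbb{R}^{\bar p}$, there is $\xi\in\{0,1\}^n$ with $\sum_l\xi_lu_lu_l^{\top}\preceq\rho\sum_lu_lu_l^{\top}$ and $\sum_l\xi_l\ge\rho n-s^*$.
\end{lem}

\begin{proof}
Work in the span of the $u_l$. Put $\eta=\{\bar p\rho(1-\rho)/(n-\bar p)\}^{1/2}$, which lies in $(0,\rho]$, and $\beta=\rho-\eta$. Start from $R_0=\eta\sum_lu_lu_l^{\top}$. At step $l$, let $h_l=u_l^{\top}R_{l-1}^{-1}u_l$, take $\xi_l=1$ with probability $a_l=\beta\{1-(1-\beta)h_l\}_+$, and put $R_l=R_{l-1}+(\beta-\xi_l)u_lu_l^{\top}$. Every $R_l$ is positive definite, and $R_n=\sum_l(\rho-\xi_l)u_lu_l^{\top}$.

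If $a_l=0$, then $R_l^{-1}\preceq R_{l-1}^{-1}$. If $a_l>0$, the conditional expectation of $R_l^{-1}-R_{l-1}^{-1}$ is
\[
\left\{\frac{a_l(1-\beta)}{1-(1-\beta)h_l}-\frac{(1-a_l)\beta}{1+\beta h_l}\right\}R_{l-1}^{-1}u_lu_l^{\top}R_{l-1}^{-1}=0,
\]
because $1-a_l=(1-\beta)(1+\beta h_l)$. Hence $E(R_l^{-1})\preceq R_0^{-1}$ and $\sum_lE(h_l)\le\bar p/\eta$. It follows that
\[
\rho n-E\sum_l\xi_l\le\eta n+\frac{\beta(1-\beta)\bar p}{\eta}=\eta(n-\bar p)+\frac{\rho(1-\rho)\bar p}{\eta}-(1-2\rho)\bar p=s^*.
\]
Some outcome therefore has $\sum_l\xi_l\ge\rho n-s^*$.
\end{proof}

\noindent Let $u_l=(1,y_l^{\top})^{\top}$, so that $T=\rho\sum_lu_lu_l^{\top}$. Let $\mathcal X$ be the set of $\xi\in\{0,1\}^n$ with $\sum_l\xi_lu_lu_l^{\top}\preceq T$ and $\sum_l\xi_l\ge n_m-s^*$. For $c\ge0$, Lemma \ref{lem:rav} applied to the vectors $(u_l^{\top},c_l^{1/2})^{\top}$ gives $\xi\in\mathcal X$ with $c^{\top}\xi\le\rho\sum_lc_l$. By Lemma \ref{lem:sep}, there is a random $\xi\in\mathcal X$ with $E(\xi_l)\le\rho$ for all $l$. The first diagonal entry of the matrix inequality shows that $\sum_l\xi_l\le n_m$. Assign the selected donors to distinct non-respondents, uniformly at random. Unit $k$ receives donor $l$ with probability $E(\xi_l)/n_m\le1/n$, as (\ref{faith}) requires. Let $A$ be the set of the other units, enlarged to size $p+1$ if necessary. Then $|A|\le s^*$ by (\ref{sstar:low}), and Proposition \ref{prop:crit} completes the file.

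\subsection{Part (b)}

\noindent For a symmetric matrix $W$, let $\Psi(W)$ be the sum of the absolute values of its negative eigenvalues. Since $\Psi(W)=\max\{-\tr(ZW):0\preceq Z\preceq I\}$, the function $\Psi$ is convex and $1$-Lipschitz for $\|\cdot\|_*$. The first lemma is a form of the theorem of Marchenko and Pastur (1967). We recall the moment proof because $n/p$ may be unbounded. For free cumulants and the $R$-transform, see Nica and Speicher (2006, Lectures 11 and 12).

\begin{lem} \label{lem:mp}
For each $p$, let $W=\sum_la_lg_lg_l^{\top}$ be a finite sum, with independent standard Gaussian $g_l\in\mathbb{R}^p$ and real coefficients depending on $p$. Suppose that $p\max_l|a_l|$ is bounded, and that $p^{i-1}\sum_la_l^i$ has a finite limit $\kappa_i$ for every $i\ge1$. Then there is a compactly supported law $\nu$ with free cumulants $\kappa_i$, and $p^{-1}E\Psi(W)\to\int\max(-x,0)\,d\nu(x)$.
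\end{lem}

\begin{proof}
Let $X=\sum_la_l(g_lg_l^{\top}-I)$, and expand $E\tr(X^k)$ by Wick's formula. The centering removes the pairings that join the two Gaussian factors of the same copy of $X$. Any other pairing partitions the $k$ indices $l$ into $b$ blocks of sizes $k_1,\ldots,k_b\ge2$, and the $k$ coordinate indices into $f$ classes. Its contribution to $p^{-1}E\tr(X^k)$ is
\[
p^{f+b-k-1}\prod_{i=1}^b\Big(p^{k_i-1}\sum_la_l^{k_i}\Big).
\]
The classes and the blocks are the vertices of a connected graph whose edges are the $k$ pairs. Thus $f+b\le k+1$, with equality exactly for trees, and the trees correspond one to one to the non-crossing partitions without singletons. The limiting moments are therefore those with free cumulants $0,\kappa_2,\kappa_3,\ldots$. They grow at most geometrically, since $|\kappa_i|\le\kappa_2L^{i-2}$ when $p\max_l|a_l|\le L$. Hence the mean spectral distribution of $X$ converges, with all its moments, to a compactly supported law. A shift by $\sum_la_l\to\kappa_1$ gives the result.
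\end{proof}

\begin{lem} \label{lem:edge}
Let $0<\rho_0<1$, $0\le\lambda<1$, and
\[
\bar s<\bar s^*:=2\sqrt{(1-\lambda^2)\rho_0(1-\rho_0)}-\lambda(1-2\rho_0).
\]
Put $\gamma=\rho_0-\lambda\bar s$. Suppose that a compactly supported law $\nu$ has free cumulants $\kappa_1=\bar s$ and $\kappa_i=\lambda^{i-2}\{(1-\gamma)\rho_0^i+\gamma(\rho_0-1)^i\}$ for $i\ge2$, with $0^0=1$. Then $\nu$ gives positive mass to $(-\infty,0)$.
\end{lem}

\begin{proof}
Suppose not. Then $h=h(x)=\int(t-x)^{-1}d\nu(t)$ is positive and analytic on $x<0$. For large $|x|$, the $R$-transform relation reads
\[
x=-\frac1h+\sum_{i\ge1}\kappa_i(-h)^{i-1}=-\frac1h+\frac{\bar s-\rho_0(1-\rho_0)h}{\Delta(h)},
\]
where $\Delta(h)=(1+\lambda\rho_0h)\{1-\lambda(1-\rho_0)h\}$. Equivalently,
\[
-x\,\Delta(h)=\frac1h+(1-\lambda^2)\rho_0(1-\rho_0)h-\lambda(1-2\rho_0)-\bar s.
\]
By analyticity, this holds for all $x<0$. The right side is at least $\bar s^*-\bar s>0$, whereas $\Delta$ is bounded above on $[0,\infty)$. Letting $x$ increase to $0$ gives a contradiction.
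\end{proof}

\noindent \emph{Reduction to one assignment.} By part (a), $s_{\min}\le s^*$. Fix $\varepsilon\in(0,1)$. We must show that $Pr\{s_{\min}\le(1-\varepsilon)s^*\}\to0$. Exact balance is invariant under invertible affine maps of $y$, so we may assume that the $y_l$ are standard Gaussian. Suppose that an exactly balanced file has $s$ synthetic records and uses donor $l$ exactly $N_l$ times. With $c_l=\rho-N_l$, Proposition \ref{prop:crit} gives
\[
W:=\sum_{l=1}^nc_ly_ly_l^{\top}\succeq0,\qquad\sum_{l=1}^nc_l=s.
\]
Let $\Omega$ be the event that $p/2\le\|y_l\|^2\le2p$ for all $l$. Since $n=o(p^2)$, $Pr(\Omega)\to1$. There are at most $\binom{n+n_m}{n}\le4^n$ vectors $(N_l)$. As $4<e^2$, it suffices to show that, for large $p$,
\begin{equation} \label{goal}
Pr(\Omega\textrm{ and }W\succeq0)\le e^{-2n}
\end{equation}
for every fixed vector of non-negative integers $(N_l)$ with $0\le s\le(1-\varepsilon)s^*$. \\

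\noindent Let $J$ index the $j=\lceil\sqrt n\rceil$ largest $N_l$, and put
\[
H=\sum_{l\in J}N_l,\qquad\sigma^2=p\sum_{l\notin J}c_l^2,\qquad s'=\sum_{l\notin J}c_l=s+H-\rho j.
\]
We have $j=o(p)$, $p\le n$, $s^*\le2\sqrt{n\bar p}$ and $|c_l|\ge\min(\rho,1-\rho)$. Hence, for large $p$ and a constant $C$ depending only on $\rho_0$,
\begin{equation} \label{sigma}
\sqrt{np}\le C\sigma,\qquad2p+s\le C\sigma.
\end{equation}
Let $V$ be the span of the $y_l$, $l\in J$, which has dimension $j$ almost surely, and let $P_V$ be the orthogonal projection on $V$. Put $L=4(C+4)$. \\

\noindent \emph{Case 1: $H>Lj\sigma/p$.} Given the $y_l$, $l\in J$, the variables $\|P_Vy_l\|^2$, $l\notin J$, are independent and $\chi_j^2$. Put $Z=\sum_{l\notin J}c_l(\|P_Vy_l\|^2-j)$. We use the bound $\log E\exp\{a(\chi_1^2-1)\}\le2a^2$, valid for all $a\le1/4$. Take $\theta=j/\sigma$, which is at most $1/4$ for large $p$. Since $c_l<1$ and $j\le p$, we get $\log Ee^{\theta Z}\le2\theta^2\sigma^2=2j^2$, and so
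\[
Pr(Z>4j\sigma)\le e^{-2j^2}\le e^{-2n}.
\]
If $\Omega$ holds, $Z\le4j\sigma$ and $j\le p/4$, then (\ref{sigma}) gives
\[
\tr(P_VW)\le2jp-\frac{Hp}2+j(s+H)+4j\sigma\le(C+4)j\sigma-\frac{Hp}4<0.
\]
This excludes $W\succeq0$, and (\ref{goal}) follows. \\

\noindent \emph{Case 2: $H\le Lj\sigma/p$.} Suppose that (\ref{goal}) fails for such vectors along a sequence $p\to\infty$. We pass to subsequences freely. For $l\notin J$ we have $N_l\le H/j$, so
\begin{equation} \label{flat}
\max_{l\notin J}|c_l|=O(\sigma/p),\qquad s'=s+o(\sigma).
\end{equation}
Given the $y_l$, $l\in J$, the coordinate vectors $g_l$ of the projections of the other $y_l$ on $V^{\perp}$ are independent and standard Gaussian in dimension $p-j\sim p$. If $W\succeq0$, then $W'=\sum_{l\notin J}c_lg_lg_l^{\top}\succeq0$. We claim that, along a subsequence and for some $\delta>0$,
\begin{equation} \label{claim}
E\Psi(W')\ge\delta p\sigma.
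\end{equation}

\noindent Suppose first that $\sigma/\sqrt{np}\to\infty$. Then $s'/\sigma\to0$. By (\ref{flat}) and a diagonal argument, Lemma \ref{lem:mp} applies to $W'/\sigma$ along a subsequence. The limit law has mean $0$ and variance $1$. It therefore gives positive mass to $(-\infty,0)$, and (\ref{claim}) holds. \\

\noindent Suppose next that $\sigma=O(\sqrt{np})$. We may assume that $\sqrt{p/n}\to\lambda\le\sqrt{\rho_0}$ and $s'/\sqrt{np}\to\bar s$. Then $s^*/\sqrt{np}\to\bar s^*$. This limit is positive, by its formula if $\lambda=0$ and by (\ref{sstar:low}) otherwise. By (\ref{flat}), $\bar s\le(1-\varepsilon)\bar s^*<\bar s^*$. \\

\noindent Now $E\Psi(W')$ is a convex and symmetric function of $(N_l)_{l\notin J}$. The sum of these counts is at most $n_m$, and $n_m\le n-j$ for large $p$. So if one count is at least $2$, another is $0$. Moving one unit from the first to the second gives a convex combination of the count vector and one of its permutations, and thus does not increase $E\Psi$. By repeating this move, we get $E\Psi(W')\ge E\Psi(W^0)$, where $W^0$ has $n-j$ coefficients, each equal to $\rho$ or $\rho-1$, with sum $s'$. The proportion equal to $\rho-1$ is $\rho-s'/(n-j)$, which tends to $\rho_0-\lambda\bar s$. Lemma \ref{lem:mp} applies to $W^0/\sqrt{np}$, and the limit has the cumulants of Lemma \ref{lem:edge}. Hence $E\Psi(W^0)/(p\sqrt{np})$ has a positive limit, and (\ref{claim}) holds again. \\

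\noindent We conclude by concentration, in the manner of Guionnet and Zeitouni (2000). Let $\bar\Psi$ be the value of $\Psi(W')$ when each $g_l$ is replaced by its nearest point in the ball of radius $\sqrt{2p}$. On this ball, $\|gg^{\top}-\tilde g\tilde g^{\top}\|_*\le2\sqrt{2p}\,\|g-\tilde g\|$. By the Cauchy-Schwarz inequality, $\bar\Psi$ is a $\sqrt8\,\sigma$-Lipschitz function of $(g_l)_{l\notin J}$. Moreover,
\[
|E\bar\Psi-E\Psi(W')|\le\sum_{l\notin J}|c_l|\,E(\|g_l\|^2-2p)_+\le\sqrt{2p}\sum_{l\notin J}|c_l|\le\sqrt{2n}\,\sigma=o(p\sigma).
\]
Thus $E\bar\Psi\ge\delta p\sigma/2$ for large $p$. If $\Omega$ holds and $W\succeq0$, then $\bar\Psi=0$. An $\ell$-Lipschitz function of a standard Gaussian vector falls below its mean by at least $x$ with probability at most $\exp\{-x^2/(2\ell^2)\}$ (Boucheron et al., 2013, Theorem 5.6). Therefore
\[
Pr(\Omega\textrm{ and }W\succeq0)\le\exp(-\delta^2p^2/64).
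\]
Since $n=o(p^2)$, this is eventually smaller than $e^{-2n}$. The contradiction proves (\ref{goal}).

\section{Proof of Proposition \ref{prop:const}}

\noindent For large $p$ we have $m=n_m$, and Proposition \ref{prop:sure} gives $s_{\rm worst}\le2\sqrt{\bar pn_m}-\bar p$. This bound is asymptotic to $2\sqrt{pn_m}-p$. For the lower bound, fix an integer $i\ge2$ and take $n_r=in_m$, so that $\rho=1/i$. As $\bar p/n_r\le\rho$,
\[
s^*=2\sqrt{\bar pn_m(1-\bar p/n_r)(1-\rho)}-(1-2\rho)\bar p\ge(1-\rho)\left(2\sqrt{\bar pn_m}-\bar p\right).
\]
By Proposition \ref{prop:hot}(b), there are data sets with $s_{\min}\ge\{1-o(1)\}s^*$. Since $i$ is arbitrary, the result follows.

\section{Proof of Proposition \ref{prop:third}}

\noindent Exact balance means that $\sum_ky_k^*=\sum_ky_k^{*2}=\rho$. If all the values were in $[0,1]$, then $\sum_ky_k^*(1-y_k^*)=0$ would force them into $\{0,1\}$. This is impossible because $0<\rho<1$. \\

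\noindent If the third moment were also balanced, the $n_m$ imputed values would have the same skewness as the respondents, namely $(n_r-2)/\sqrt{n_r-1}$. The skewness of $n_m$ real numbers, not all equal, is at most $(n_m-2)/\sqrt{n_m-1}$ (Wilkins, 1944). This is strictly smaller, since $n_m<n_r$.

\end{document}
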